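# COUNTING CALM INTERVALS: MINIMAX LIMITS OF PRECISION-WEIGHTED IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calm interval makes the transitions of a linear system more accurate, but it also removes the disturbance that excites the state. We bound the net gain for a fully observed $n$-dimensional system with a constant transition and isotropic Gaussian noise following a known, deterministic variance schedule. For non-explosive transitions with well-conditioned eigenvectors, every schedule has explicit trimmed precisions $\Lambda_d$ such that the minimax error lies between $(1+\Lambda_{n-1})^{-1/2}$ and $\Lambda_n^{-1/2}$. For two noise levels with standard-deviation ratio $\kappa$, the bounds match over uniformly stable transitions. The error is $T^{-1/2}$ if the noise drops at most $n-2$ times, however long or quiet the calm intervals are. It is $(T+k\kappa^2)^{-1/2}$ with $k\ge n$ drops. With exactly $n-1$ drops, one of them lasting two steps or more, it is $(T+\kappa)^{-1/2}$, and precision-weighted least squares misses this rate. These rates hold at constant confidence, up to a logarithm and constants depending on the dimension and the model class.

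## 1 INTRODUCTION

A vehicle that learns its motion model online passes through gusty and calm conditions. Weighting each transition by its precision is the natural way to use such data. The analysis of the Dual-Arm Kalman Filter (DAKF; Anonymous, 2026) bounds the resulting stochastic error by $\widetilde O((\alpha S_T)^{-1/2})$, where $S_T=\sum_t\sigma_t^{-2}$ is the total precision. It assumes precision-weighted persistent excitation (PW-PE): the weighted Gram matrix must dominate $\alpha S_TI$. Its Remark 1 suggests that one calm flight interval can supply most of the information, provided excitation persists. Its lower bound concerns a scalar regression with a constant regressor.

In a noise-driven system, precision and excitation cannot be specified separately. Consider

$$x_t=Ax_{t-1}+\sigma_t\xi_t,\qquad x_0=0,\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,I_n),\qquad 1\le t\le T. \tag{1}$$

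Halving every $\sigma_t$ quadruples $S_T$ and leaves the estimation problem unchanged. We therefore ask which feature of the schedule controls identification, and how much any estimator can gain from calm intervals.

We give three answers. First, for arbitrary schedules and well-conditioned, non-explosive transitions, we determine the worst-case excitation and bound the minimax error on both sides. Second, for two noise levels and uniformly stable transitions, we determine the minimax rate in each fixed dimension up to a logarithm. It depends on the number of calm intervals and has a separate exponent at the threshold. Third, we prove limits for decreasing schedules, for neighborhoods of a given contraction, and for sensors whose noise grows with the gusts.

## 2 Related Work

**Autoregression with changing variance.** The closest results are those of Xu & Phillips (2008) and Patilea & Raïssi (2012). For a stable system and a fixed profile $\sigma_t=g(t/T)$, they show that the asymptotic covariance of weighted least squares does not depend on $g$. The absence of a first-order gain from a fixed profile is thus their observation. Our bounds are finite-sample and allow any number and depth of drops. The thresholds in Theorem 2 do not appear in their limit.

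**Finite-sample identification.** Simchowitz et al. (2018) and Sarkar & Rakhlin (2019) analyze least squares at a constant noise level, and Zhou & Tu (2026) sharpen the parameter-error bounds. Tu et al. (2024) find a transition in prediction risk at order $n$ independent trajectories. Calm intervals play a similar role here, within one dependent trajectory. Repeated eigenvalues, which underlie our hard instances, are a known obstacle in noiseless identification (Stanhope et al., 2014) and in explosive autoregression (Phillips & Magdalinos, 2013).

**Harmonic precision and small eigenvalues.** The bandit bound of Zhao et al. (2026) also discards a dimension-dependent number of large precisions. There the learner chooses the regressors, whereas here the schedule generates them. Reducing a regression lower bound to the Gram matrix through a Gaussian prior is standard (Mourtada, 2022). Our upper bound needs a least-eigenvalue estimate that does not deteriorate with $\kappa$. Related estimates assume independent samples (Koltchinskii & Mendelson, 2015) or control of the matrix norm (Nie, 2022), so Appendix A.3 proves the version we use.

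## 3 Identification under a Variance Schedule

### 3.1 Setting and risk

Throughout, $N=T-1\ge n\ge2$, the scales $\sigma_t>0$ are deterministic and known, and $\kappa=\max_t\sigma_t/\min_t\sigma_t$. Unmarked norms are Euclidean or operator norms. The precision-weighted least-squares estimate is

$$\widehat A=\Big(\sum_{t=1}^N\frac{x_{t+1}x_t^\top}{\sigma_{t+1}^2}\Big)G^{-1},\qquad G=\sum_{t=1}^Nu_tu_t^\top,\qquad u_t=\frac{x_t}{\sigma_{t+1}}. \tag{2}$$

This is the DAKF identification step applied to exact states, without forgetting or a prior. The largest value of $\alpha S_T$ allowed by PW-PE is $\lambda_{\min}(G)$.

Fix $M\ge3$ and $\rho\in[1/2,1]$. We use two classes of real matrices:

$$\mathcal P=\{A:\|A^j\|\le M\rho^j\text{ for all }j\ge0\},$$

$$\mathcal D=\{V\operatorname{diag}(z_1,\dots,z_n)V^{-1}:\ \|V\|\|V^{-1}\|\le M,\ |z_i|\le\rho\}\subset\mathcal P.$$

Here $V$ and the $z_i$ may be complex. The minimax error $\mathfrak R(\mathcal C)$ is the infimum of those $\varepsilon$ for which some estimator $\widetilde A(x_{1:T})$ satisfies $\mathbb P_A(\|\widetilde A-A\|>\varepsilon)\le0.1$ for all $A\in\mathcal C$.

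Lower bounds on $\mathfrak R$ also hold when only noisy measurements $Hx_t+v_t$ are available, with known $H$ and independent noise of known law. Such measurements can be simulated from the states.

Write $L=\log(M\kappa T)$ and $n_*=\lceil4n\log(en)\rceil$. Constants $c,C>0$ are universal unless a dependence is indicated.

### 3.2 Trimmed relative precision

For a positive semidefinite matrix $S$ with eigenvalues $c_1\ge c_2\ge\cdots$, let $\operatorname{tr}_dS=\sum_{j\ge d}c_j$. This is the trace with the $d-1$ largest eigenvalues removed.

**Definition 1 (Trimmed relative precision).** *For a scalar $a$, define the $N\times N$ matrix*

$$(K_a)_{ts}=\mathbf 1\{s\le t\}\,a^{t-s}\frac{\sigma_s}{\sigma_{t+1}},$$

*with $0^0=1$. For $1\le d\le N$, set*

$$\Lambda_d=\min_{0\le a\le\rho}\operatorname{tr}_d(K_aK_a^\top). \tag{3}$$

The matrix $K_a$ maps the noise of a scalar system with coefficient $a$ to its weighted regressors. At $a=0$, its squared singular values are the ratios $\sigma_t^2/\sigma_{t+1}^2$. For general $a$, the trimmed trace measures the value of a $d$th drop in the noise level, in the following sense.

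**Proposition 1 (Disjoint drops).** *For $a\ge0$, let $E_0(a)=1$ and*

$$E_d(a)=\sum_{1\le s_1\le t_1<s_2\le t_2<\dots<s_d\le t_d\le N}\ \prod_{i=1}^da^{2(t_i-s_i)}\frac{\sigma_{s_i}^2}{\sigma_{t_i+1}^2}.$$

*Then $E_d(a)/E_{d-1}(a)\le\operatorname{tr}_d(K_aK_a^\top)\le d\,E_d(a)/E_{d-1}(a)$.*

## 4 Guarantees and Lower Bounds

### 4.1 Arbitrary schedules

**Theorem 1 (Identification under any schedule).** *In model (1), the following hold.*

*(a) For every $1\le d\le n-1$,*

$$\mathfrak R(\mathcal D)\ge c\sqrt{\frac{n-d}{\Lambda_d+n}}.$$

*(b) For every $A\in\mathcal D$, with probability at least $0.9$,*

$$\lambda_{\min}(G)\ge\frac{c_n\Lambda_n}{M^2}\qquad\text{and}\qquad\|\widehat A-A\|\le C_nM\sqrt{\frac L{\Lambda_n}}.$$

*If $N\ge n_*$, then also $\|\widehat A-A\|\le CM\sqrt{nL/\Lambda_{n_*}}$ with probability at least $0.9$.*

*(c) Some $A=aI\in\mathcal D$ has $\mathbb E\lambda_{\min}(G)\le\Lambda_n$.*

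By (b) and (c), the value of $\alpha S_T$ that can be guaranteed over $\mathcal D$ is $\Lambda_n$, up to constants depending on $n$ and $M$. Part (a) with $d=n-1$ shows that no estimator improves on $(1+\Lambda_{n-1})^{-1/2}$.

The lower bound lets $d$ coordinates evolve with a common coefficient and drive the others through an unknown matrix. The upper bound compares each direction of the state with a mixture of scalar systems. The proofs are in Appendices A.2–A.4.

### 4.2 Gusty and calm intervals

Suppose the schedule takes two values $\sigma_L<\sigma_H$, so that $\kappa=\sigma_H/\sigma_L$. Call $t\le N$ an *onset* if $\sigma_t=\sigma_H$ and $\sigma_{t+1}=\sigma_L$. The onset is *long* if also $t+2\le T$ and $\sigma_{t+2}=\sigma_L$. For these schedules we can drop diagonalizability and close the gap between $\Lambda_{n-1}$ and $\Lambda_n$.

**Theorem 2 (Minimax rate for two noise levels).** *Let $T\ge6n$, let $k$ be the number of onsets, and set*

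$$J=\begin{cases}T,&k\le n-2,\text{ or }k=n-1\text{ with no long onset},\\ T+\kappa,&k=n-1\text{ with a long onset},\\ T+k\kappa^2,&k\ge n.\end{cases}$$

*In the middle case, assume $\rho<1$. Then*

$$c_nJ^{-1/2}\le\mathfrak R(\mathcal P)\le C_{n,M,\rho}\sqrt{L/J}.$$

*If $T\ge6n_*$ and either $k<\lfloor n/2\rfloor$ or $k\ge2n_*$, the dimension dependence also matches:*

$$c\sqrt{n/J}\le\mathfrak R(\mathcal P)\le CM\sqrt{nL/J}.$$

**Remark 1 (Equal total precision, different rates).** Take $n\ge3$ and $m$ calm samples, with $n\le m\le T/2$. If each follows a gust, then $J=T+m\kappa^2\asymp\sigma_H^2S_T$, and the harmonic rate is attained. If they are consecutive, $S_T$ is unchanged but $J=T$. No estimator then beats order $T^{-1/2}$ uniformly, even as $\sigma_L\to0$. This is consistent with the conditional DAKF theorem, because the worst-case $\alpha$ falls as fast as $S_T$ rises.

The middle case has a simple mechanism. The onsets measure $A$ accurately on $n-1$ directions, and a long onset at state $x$ adds the direction $Ax$. If $A$ is at distance $\delta$ from the scalar matrices, the missing direction is then learned to accuracy $1/(\kappa\delta)$. When $\delta$ is small, a scalar estimate already has error about $\delta$. The two errors balance at $\kappa^{-1/2}$. Least squares does not make this trade.

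**Proposition 2 (Precision weighting misses the middle rate).** *Fix $T$ and a pattern with $n-1$ onsets, at least one of them long. At $A=0$, as $\kappa\to\infty$, the estimate (2) converges in law to an almost surely nonzero matrix. In contrast, $\mathfrak R(\mathcal P)\le C_{n,M,\rho}\,\kappa^{-1/2}$ when $\rho<1$.*

### 4.3 Decreasing noise, local bounds, and sensor noise

A decreasing schedule can contain many arbitrarily deep drops. The minimum over $a$ in (3) nevertheless limits their value, since a persistent state carries the first disturbance through all of them.

**Corollary 1 (Best decreasing schedule).** *Let $n\ge3$ and $\rho=1$. Every nonincreasing schedule has $\mathfrak R(\mathcal D)\ge c/T$. For $T\ge(n+1)^2$, some nonincreasing schedule has $\mathfrak R(\mathcal D)\le C_{n,M}(\log T)^{3/2}/T$.*

In high dimension, the obstruction does not require repeated eigenvalues.

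**Proposition 3 (Local lower bound).** *Let $\rho<1$, and let $\mathcal C$ be any operator-norm ball of radius $r$ inside $\{\|A\|\le\rho\}$. For a two-level schedule with $k\lceil\log\kappa/\log(1/\rho)\rceil\le n/2$,*

$$\mathfrak R(\mathcal C)\ge c\min\{r,\sqrt{n(1-\rho)/T}\}.$$

Finally, a uniform gain requires accurate sensing during the gusts.

**Proposition 4 (Proportional sensor noise).** *Let $n\ge3$. Suppose only $x_t+v_t$ is observed, with independent $v_t\sim\mathcal N(0,R_tI)$ and known $R_t\ge\nu\sigma_t^2$ for some $\nu>0$. For every schedule, the minimax error over $\mathcal D$ is at least $\frac18\min\{1,\sqrt{\nu/T}\}$.*

## 5 Discussion and Limitations

Total precision does not determine the accuracy of identification in model (1). A large worst-case gain requires about $n$ separate drops in the noise level, and for two levels Theorem 2 locates the threshold exactly.

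The upper bounds assume exact states, a constant transition, and isotropic Gaussian noise with known scales. They do not cover estimated weights, drift, or the DAKF selector. For general schedules, Theorem 1 needs well-conditioned eigenvectors and leaves a gap between $\Lambda_{n-1}$ and $\Lambda_n$, which can be large. Proposition 2 shows that this gap cannot be closed by putting $\Lambda_n$ in the lower bound. We have not determined whether $L$ or the logarithm in $n_*$ is necessary. The factor $L$ is significant when $\kappa$ is exponential in $T$.

## A Proofs of the Guarantees and Lower Bounds

We write $e_d$ for the $d$th elementary symmetric polynomial, applied to a list or to the eigenvalues of a matrix. By Cauchy–Binet, $e_d(YY^\top)$ is the sum of the squared $d\times d$ minors of $Y$.

### A.1 Disjoint drops (Proposition 1)

For $a>0$, the matrix $K_a$ is a row and column scaling of the lower triangular matrix of ones. A minor of the latter, with rows $t_1<\dots<t_d$ and columns $s_1<\dots<s_d$, equals one if $s_1\le t_1<s_2\le\dots\le t_d$. Otherwise it has a zero row or two equal rows. Hence $E_d(a)=e_d(K_aK_a^\top)$, and this extends to $a=0$ by continuity.

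For eigenvalues $c_1\ge c_2\ge\dots>0$,

$$d\,e_d=\sum_{|I|=d-1}\Big(\prod_{i\in I}c_i\Big)\sum_{j\notin I}c_j\ge e_{d-1}\sum_{j\ge d}c_j .$$

The largest index of a $d$-element set is at least $d$, so also $e_d\le e_{d-1}\sum_{j\ge d}c_j$. ∎

### A.2 Lower bounds from the weighted Gram matrix

**Lemma 1.** *Let $A=A_0+B$, where $B$ has independent $\mathcal N(0,\eta^2)$ entries on a $p\times d$ block and vanishes elsewhere. Let $G'$ be the principal submatrix of $G$ indexed by the columns of that block. Suppose that, with prior probability at least $0.98$, both $A\in\mathcal C$ and $\mathbb E_A\lambda_{\min}(G')\le\Lambda$. Then*

$$\mathfrak R(\mathcal C)\ge\varepsilon:=\tfrac12\sqrt{p/(4\Lambda+\eta^{-2})}.$$

*Proof.* The log-likelihood is quadratic in $B$. Given the data, the rows of the block are therefore independent Gaussians with covariance $(G'+\eta^{-2}I)^{-1}$.

Let $v$ be a unit eigenvector for $\lambda_{\min}(G')$, padded with zeros. For any estimator, the relevant $p$ coordinates of $(\widetilde A-A)v$ are conditionally Gaussian with covariance $(\lambda_{\min}(G')+\eta^{-2})^{-1}I_p$. An isotropic Gaussian gives a ball the most mass when the ball is centered at its mean. Also $\mathbb P(\chi_p^2>p/4)\ge3/16$ by Paley–Zygmund.

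By Markov's inequality, $\lambda_{\min}(G')\le4\Lambda$ with joint probability at least $0.98\cdot\frac34$. The error thus exceeds $\varepsilon$ with probability at least $0.98\cdot\frac34\cdot\frac3{16}>0.13$. An estimator that fails with probability at most $0.1$ on $\mathcal C$ would fail with joint probability at most $0.12$. ∎

A standard Gaussian matrix with at most $n$ rows and $n$ columns has expected norm at most $2\sqrt n$ (Davidson & Szarek, 2001). Consequently,

$$\eta=\frac r{100\sqrt n}\quad\Longrightarrow\quad\mathbb P(\|B\|\le r)\ge0.98. \tag{4}$$

**Proof of Theorem 1(a) and (c).** Let $a$ attain $\Lambda_d$, and consider

$$A=\begin{pmatrix}aI_d&0\\B&-\frac12I_{n-d}\end{pmatrix},\qquad V=\begin{pmatrix}I&0\\B/(a+\frac12)&I\end{pmatrix}. \tag{5}$$

The matrix $V$ diagonalizes $A$. If $\|B\|\le1/4$, then $\|V\|\|V^{-1}\|\le9/4$, so $A\in\mathcal D$.

For every $B$, the first $d$ rows of $[u_1,\dots,u_N]$ equal $\Xi K_a^\top$, with $\Xi$ a standard Gaussian matrix. By rotation invariance, $G'=\sum_jc_jg_jg_j^\top$, where $c_1\ge c_2\ge\cdots$ are the eigenvalues of $K_aK_a^\top$ and the $g_j$ are independent $\mathcal N(0,I_d)$. Testing on a unit vector chosen orthogonal to $g_1,\dots,g_{d-1}$, independently of the other $g_j$, gives $\mathbb E\lambda_{\min}(G')\le\Lambda_d$.

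Lemma 1 and (4), with $p=n-d$ and $r=1/4$, prove (a). The same computation with $d=n$ and $A=aI$ proves (c). ∎

### A.3 Excitation from directional covariances

**Lemma 2.** *Let $Y$ be an $n\times N$ matrix, $N\ge n\ge2$, with centered, jointly Gaussian entries and nonsingular covariance. Let $G=YY^\top$, $\Sigma_\theta=\operatorname{Cov}(Y^\top\theta)$, and $\tau_d=\min_{\|\theta\|=1}\operatorname{tr}_d\Sigma_\theta$.*

*(i) For $0<\varepsilon\le1$, $\ \mathbb P(\lambda_{\min}(G)\le\varepsilon^2\tau_n)\le C_n\varepsilon$.*

*(ii) For $n_*\le d\le N$, $\ \mathbb P(\lambda_{\min}(G)\le e^{-32}\tau_d)\le e^{-d}$.*

The proof counts nearly null vectors with a determinant weight, in the spirit of the Kac–Rice formula, and compares this count along rays.

*Step 1: adding Gaussian noise.* Let $W(Y)=e_q(YY^\top)^{1/2}$ with $q\in\{n-1,n\}$. We claim that for independent centered Gaussian matrices $Y_1,Y_2$,

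$$\mathbb EW(Y_1)\le\Gamma\,\mathbb EW(Y_1+Y_2),\qquad\Gamma=(50n)^{n/2}. \tag{6}$$

Given $Y_1$, a minor of $Y_1+Y_2$ is a polynomial $P$ of degree at most $n$ in at most $n^2$ independent standard Gaussians. The value $P(0)$ is the same minor of $Y_1$. Each orthonormal Hermite polynomial has absolute value at most one at zero. Expanding $P$ in that basis and applying Cauchy–Schwarz gives $P(0)^2\le\binom{n^2+n}n\mathbb EP^2$. Summing over minors,

$$\mathbb EW(Y_1)^2\le(e(n+1))^n\,\mathbb EW(Y_1+Y_2)^2.$$

Gaussian hypercontractivity states that $\|P\|_{L^4}\le3^{n/2}\|P\|_{L^2}$ for polynomials of degree at most $n$ (Janson, 1997, Chapter 5). With the triangle inequality, it gives $\mathbb EW^4\le9^n(\mathbb EW^2)^2$. Hölder's inequality $\mathbb EW^2\le(\mathbb EW)^{2/3}(\mathbb EW^4)^{1/3}$ then yields $\mathbb EW^2\le9^n(\mathbb EW)^2$. Since $9e(n+1)\le50n$, (6) follows.

*Step 2: comparison along rays.* Define

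$$f(\theta)=\mathbb E\big[W(Y)e^{-\theta^\top G\theta/2}\big],\qquad Z(\theta)=\mathbb Ee^{-\theta^\top G\theta/2}=\det(I+\Sigma_\theta)^{-1/2}.$$

The ratio $f(\theta)/Z(\theta)$ is the mean of $W$ under a tilted law, which is again centered Gaussian. Replacing $\theta$ by $r\theta$ with $r\ge1$ increases the precision matrix of this law, and so decreases its covariance. Thus (6) applies.

Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $\Sigma_\theta$, and put $p_j=c_j/(1+c_j)$. We obtain

$$f(r\theta)\le\Gamma f(\theta)\frac{Z(r\theta)}{Z(\theta)}=\Gamma f(\theta)\prod_j\big(1+(r^2-1)p_j\big)^{-1/2}. \tag{7}$$

*Step 3: proof of (ii).* Take $q=n$. Then $(2\pi)^{-n/2}f$ is the density of $\Theta=G^{-1/2}g$, with $g$ an independent standard Gaussian vector.

Let $s=\sqrt{d/\tau_d}$. If $\|\theta\|\ge s$, then $\sum_{j\ge d}c_j\ge d$, which implies $\sum_jp_j\ge d/2$. Indeed, if $c_d\ge1$ then $p_1,\dots,p_d\ge1/2$, and otherwise $p_j\ge c_j/2$ for all $j\ge d$.

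Weighted AM–GM gives $1+(r^2-1)p\ge r^{2p}$. Changing variables and using (7),

$$\mathbb P(\|\Theta\|\ge rs)\le\Gamma r^{n-d/2}.$$

Looking at the component of $\Theta$ along the last eigenvector of $G$ gives

$$\mathbb P(\|\Theta\|\ge rs)\ge\mathbb P(\lambda_{\min}(G)\le\tau_d/r^2)\,\mathbb P(|g_1|\ge\sqrt d).$$

For $d\ge n_*$ we have $d\ge4n$, $\Gamma\le e^d$, and $\mathbb P(|g_1|\ge\sqrt d)\ge e^{-2d}$. Taking $r=e^{16}$ proves (ii).

*Step 4: proof of (i).* Take $q=n-1$, and let $\gamma_1\ge\dots\ge\gamma_n>0$ be the eigenvalues of $G$. Then $\prod_{i<n}\gamma_i\le W^2\le n\prod_{i<n}\gamma_i$. Let $I(s)$ be the integral of $f$ over the shell $s\le\|\theta\|\le2\sqrt n\,s$. We claim

$$c_ns\,\mathbb P(s\le\gamma_n^{-1/2}<2s)\le I(s)\le C_ns. \tag{8}$$

Apply Fubini and use the eigenbasis of $G$. For the upper bound, integrate the first $n-1$ coordinates over $\mathbb R$ and the last over $|\theta_n|\le2\sqrt n\,s$. For the lower bound, on the stated event consider the box $\theta_n\in[s,2s]$, $|\theta_i|\le\gamma_i^{-1/2}$ for $i<n$. It lies in the shell, has volume at least $s/W$, and satisfies $\theta^\top G\theta\le n+3$.

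Let $s_0=\tau_n^{-1/2}$. If $\|\theta\|\ge s_0$, then $\sum_{j\ge n}c_j\ge1$, so $\sum_{j\ge n}p_j\ge1/2$ by subadditivity of $c\mapsto c/(1+c)$. Choosing $n$ distinct indices one at a time gives $n!\,e_n(p)\ge2^{-n}$. Moreover,

$$\prod_j(1+(r^2-1)p_j)\ge\max\{1,(r^2-1)^ne_n(p)\}.$$

So (7) gives $f(r\theta)\le C_nr^{-n}f(\theta)$ for all $r\ge1$, and hence $I(rs_0)\le C_nI(s_0)$. By (8),

$$\mathbb P(rs_0\le\gamma_n^{-1/2}<2rs_0)\le C_n/r.$$

Summing over $r=2^j/\varepsilon$, $j\ge0$, proves (i). ∎

From now on $Y=[u_1,\dots,u_N]$. It is an invertible linear image of $\xi_1,\dots,\xi_N$, so Lemma 2 applies.

### A.4 Weighted identification under any schedule

**Lemma 3.** *Let $A\in\mathcal P$ and $\lambda>0$. Outside an event of probability $0.04$, the condition $G\succeq\lambda I$ implies*

$$\|\widehat A-A\|^2\le\frac{Cn}\lambda\log\Big(2+\frac{M^2\kappa^2T^2}\lambda\Big).$$

*Proof.* We have $\widehat A-A=SG^{-1}$ with $S=\sum_t\xi_{t+1}u_t^\top$. For a fixed unit vector $v$, the noise $v^\top\xi_{t+1}$ is standard Gaussian given the past, and $u_t$ is determined by the past. Theorem 1 of Abbasi-Yadkori et al. (2011) then gives, with probability at least $1-\beta$,

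$$\|v^\top S(G+\lambda I)^{-1/2}\|^2\le\log\det(I+G/\lambda)+2\log(1/\beta).$$

Apply this on a $\frac12$-net of size at most $5^n$, with $\beta=0.02\cdot5^{-n}$. Since $\mathbb E\operatorname{tr}G\le nM^2\kappa^2T^2$, with probability at least $0.98$ the log-determinant is at most $n\log(1+50M^2\kappa^2T^2/\lambda)$. Finally, $G\succeq\lambda I$ implies $\|SG^{-1}\|^2\le2\lambda^{-1}\|S(G+\lambda I)^{-1/2}\|^2$. ∎

**Proof of Theorem 1(b).** We first show that $\tau_d\ge\Lambda_d/M^2$ for $A\in\mathcal D$.

Fix a unit vector $\theta$ and $w\in\mathbb R^N$, and define polynomials $P_s(z)=(w^\top K_z)_s$. Expanding the states in the noise gives

$$w^\top\Sigma_\theta w=\sum_s\|\theta^\top P_s(A)\|^2 .$$

Put $b=\theta^\top V$ and $\mu_i=|b_i|^2/\|b\|^2$. We have $\|b\|\ge1/\|V^{-1}\|$, and $\|yV^{-1}\|\ge\|y\|/\|V\|$ for every row vector $y$. Therefore

$$w^\top\Sigma_\theta w\ge M^{-2}\sum_i\mu_i\,w^\top K_{z_i}K_{z_i}^*w. \tag{9}$$

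By Ky Fan's principle, $\operatorname{tr}_d$ is the minimum of the sum of the quadratic form over $N-d+1$ orthonormal vectors. Sum (9) over a minimizing family for $\Sigma_\theta$. Since $K_z$ is conjugate to $K_{|z|}$ by a diagonal unitary matrix, we get $\operatorname{tr}_d\Sigma_\theta\ge\Lambda_d/M^2$.

Lemma 2 now gives $G\succeq\lambda I$ with probability at least $0.98$, for $\lambda=c_n\Lambda_n/M^2$ and, separately, for $\lambda=c\Lambda_{n_*}/M^2$. To control the logarithm in Lemma 3, note that

$$(K_a^{-1}y)_t=\frac{\sigma_{t+1}}{\sigma_t}y_t-ay_{t-1},\qquad y_0=0. \tag{10}$$

Thus $\|K_a^{-1}\|\le2\kappa$ and $\Lambda_d\ge1/(4\kappa^2)$. Lemma 3 gives both error bounds. ∎

### A.5 Two noise levels (Theorem 2 and Proposition 2)

**Least-squares upper bounds.** Let $A\in\mathcal P$ and $0=t_0<t_1<\dots<t_m$. The vectors $x_{t_j}-A^{t_j-t_{j-1}}x_{t_{j-1}}$ are independent, with covariances at least $\sigma_{t_j}^2I$. They are obtained from $(x_{t_j})_j$ by a linear map of norm at most $1+M$. Hence

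$$\operatorname{Cov}(x_{t_1},\dots,x_{t_m})\succeq(1+M)^{-2}\min_j\sigma_{t_j}^2\,I. \tag{11}$$

For a unit vector $\theta$, the principal submatrix of $\Sigma_\theta$ on the onsets is therefore at least $\kappa^2(1+M)^{-2}I$. The principal submatrix is at least $(1+M)^{-2}I$ on each of two further sets: the $h$ times $t\le N$ with $\sigma_t=\sigma_H$, and the $l$ times with $\sigma_t=\sigma_{t+1}=\sigma_L$.

At most $h+1$ times lie in neither set, so $\max(h,l)\ge(T-2)/3$. For $T\ge6d$, eigenvalue interlacing gives

$$\tau_d\ge cM^{-2}\big(T+(k-d+1)_+\kappa^2\big).$$

Apply Lemmas 2 and 3 with $d=n$ or $d=n_*$. This proves every upper bound in Theorem 2 except the middle case with $\kappa>T$.

**Lower bounds for $k\ne n-1$.** Taking $a=0$ in (3) gives $\Lambda_d\le T+(k-d+1)_+\kappa^2$. Apply Theorem 1(a) with $d=n-1$, or with $d=\lfloor n/2\rfloor$ for the dimension-explicit bounds.

**Lower bound for $k=n-1$.** Suppose $\|A\|\le b<1$ and $t$ is not an onset. Expanding $x_t$ in the noise gives

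$$\mathbb E\|u_t\|^2\le\frac n{1-b^2}\big(1+\kappa^2b^{2(t-t')}\big), \tag{12}$$

where $t'$ is the last onset before $t$. The second term is needed only when $t'$ exists and $\sigma_t=\sigma_{t+1}=\sigma_L$. In that case $t'$ is long.

Some unit vector is orthogonal to all $n-1$ onset regressors. So $\lambda_{\min}(G)$ is at most the sum of $\|u_t\|^2$ over the other times. For $b=J^{-1/2}\le1/2$, this gives

$$\mathbb E\lambda_{\min}(G)\le2nT+2n^2\frac{\kappa^2}J\,\mathbf 1\{\text{some onset is long}\}\le2n^2J.$$

The ball $\|A\|\le J^{-1/2}$ lies in $\mathcal P$. Apply Lemma 1 and (4) with $A_0=0$, $p=d=n$, and $r=J^{-1/2}$.

**An estimator for the middle case.** Here constants may depend on $n$, $M$, and $\rho<1$. Scale so that $\sigma_H=1$. Let $t_1,\dots,t_{n-1}$ be the onsets, and let $t_*$ be a long one. Set

$$X=[x_{t_1},\dots,x_{t_{n-1}}],\qquad F=[X,x_{t_*+1}],\qquad F_0=[X,Ax_{t_*}].$$

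Let $F'$ contain the successors of the states in $F$. Then $F'=AF+\Xi/\kappa$ for a standard Gaussian $n\times n$ matrix $\Xi$. Since $\xi_{t_*+1}$ is a column of $\Xi$, we also have $\|F-F_0\|\le\|\Xi\|/\kappa$. With $b=100\sqrt n$, the event $\|\Xi\|\le b$ has probability at least $0.98$.

Define the seminorm $\delta(B)=\|B-(\operatorname{tr}B/n)I\|$ and the estimator

$$\widetilde A\in\arg\min\{\delta(B):\|BF-F'\|\le b/\kappa\}.$$

The matrix $F$ is almost surely invertible, so the feasible set is nonempty and compact.

The polynomial $P_A(X)=\det F_0$ is linear in $A$. It vanishes identically exactly when $A$ is scalar, since otherwise some pair $x,Ax$ is independent and extends to a basis. Its coefficient norm is therefore at least $c\,\delta(A)$.

By (11) and $\rho<1$, the covariance of $X$ lies between $cI$ and $CI$. Its density is thus bounded below on the unit ball, and $\|P_A(X)\|_{L^2}\ge c\,\delta(A)$. The inequality of Carbery & Wright (2001) states that a nonzero Gaussian polynomial of degree at most $n$ satisfies $\mathbb P(|P|\le\varepsilon\|P\|_{L^2})\le Cn\varepsilon^{1/n}$. Consequently, with probability at least $0.9$,

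$$\|\Xi\|\le b,\qquad\|F_0\|\le C,\qquad\|x_{t_1}\|\ge c,\qquad|\det F_0|\ge c\,\delta(A).$$

On this event, the least singular value of $F$ is at least $c'\delta(A)-b/\kappa$ for a constant $c'>0$. The true $A$ is feasible, so $\Delta=\widetilde A-A$ satisfies

$$\|\Delta F\|\le2b/\kappa,\qquad\delta(\Delta)\le2\delta(A).$$

If $\delta(A)\ge(2b/c')\kappa^{-1/2}$, the least singular value is at least $b\kappa^{-1/2}$, and $\|\Delta\|\le2\kappa^{-1/2}$. Otherwise, applying $\Delta$ to $x_{t_1}$ gives $|\operatorname{tr}\Delta|/n\le\delta(\Delta)+C/\kappa$. Hence $\|\Delta\|\le4\delta(A)+C/\kappa\le C\kappa^{-1/2}$.

This completes Theorem 2 and proves the last assertion of Proposition 2.

**Failure of least squares.** Take $A=0$ and $\sigma_H=1$, and fix the $\xi_t$. Let $\mathcal I=\{t\le N:\sigma_t=\sigma_{t+1}\}$, which contains $t_*+1$. Put $G_0=\sum_{t\in\mathcal I}\xi_t\xi_t^\top$, and let $v$ be a unit normal to the columns of $X$.

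Then $G=\kappa^2XX^\top+G_0+O(\kappa^{-2})$. Almost surely, block inversion gives $G^{-1}=vv^\top/(v^\top G_0v)+O(\kappa^{-2})$. The onset terms in (2) are $O(\kappa^{-1})$ because $X^\top v=0$, and so are the calm-to-gust terms. Therefore

$$\widehat A\longrightarrow\frac{\big(\sum_{t\in\mathcal I}\xi_{t+1}\xi_t^\top v\big)v^\top}{v^\top G_0v}.$$

Replace $v$ by the cofactor vector of $X$, which is a nonzero multiple of it. The sum becomes a polynomial in the noise. Set the onset noises to the first $n-1$ coordinate vectors and all other noises to the last one. Up to sign, the polynomial is then a nonempty sum of coordinate vectors, which is nonzero. It is therefore nonzero almost surely. ∎

### A.6 Decreasing schedules (Corollary 1)

Let the schedule be nonincreasing. The matrix $K_1$ differs from the rank-one matrix $(\sigma_s/\sigma_{t+1})_{t,s}$ only where $s>t$, and those entries are at most one. By Eckart–Young, $\Lambda_2\le T^2$. Theorem 1(a) with $d=2$ gives the lower bound.

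For the upper bound, let $\ell=\lfloor T/(n+1)\rfloor\ge n+1$. Set $\sigma_{t+1}=\sigma_t/T$ at $t=\ell,2\ell,\dots,n\ell$, and $\sigma_{t+1}=\sigma_t$ otherwise. We bound the $n$th eigenvalue of $K_aK_a^\top$ in two cases.

*Case $a^\ell\le1/T$.* In the scalar system with coefficient $a$, let $q_j=x_{j\ell}/\sigma_{j\ell}$ and $q_0=0$. The variables $q_j-Ta^\ell q_{j-1}$ are independent with variance at least one, so $\operatorname{Cov}(q_1,\dots,q_n)\succeq I/4$. Since $u_{j\ell}=Tq_j$, interlacing bounds the $n$th eigenvalue below by $T^2/4$.

*Case $a^\ell>1/T$.* Here $1-a\le(\log T)/\ell$. Let $y$ lie in the span of the vectors $(\sin(\pi jt/\ell)\mathbf 1\{t<\ell\})_t$, $1\le j\le n$. These are eigenvectors of the discrete Dirichlet Laplacian, so $\sum_t(y_t-y_{t-1})^2\le(\pi n/\ell)^2\|y\|^2$. As $y$ vanishes at the drop times, (10) gives $\|K_a^{-1}y\|\le(\pi n+\log T)\|y\|/\ell$. The $n$th eigenvalue is thus at least $\ell^2/(\pi n+\log T)^2$.

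Hence $\Lambda_n\ge c_nT^2/\log^2T$. Since $\kappa=T^n$, Theorem 1(b) finishes the proof. ∎

### A.7 Local bound and sensor noise (Propositions 3 and 4)

**Local bound.** Let $\ell=\lceil\log\kappa/\log(1/\rho)\rceil$. For each onset $t'$, remove the regressors at times $t',\dots,t'+\ell-1$. The orthogonal complement of the removed vectors has dimension at least $n/2$.

By (12) with $b=\rho$, each remaining regressor has $\mathbb E\|u_t\|^2\le2n/(1-\rho^2)$. Taking the trace of $G$ on the complement gives $\mathbb E\lambda_{\min}(G)\le4T/(1-\rho^2)$ throughout $\mathcal C$. Apply Lemma 1 and (4) at the center of $\mathcal C$, with $p=d=n$. ∎

**Sensor noise.** Use (5) with $a=0$, $d=n-1$, and $B=b^\top$, where $\|b\|=1/4$. Lowering $R_t$ to $\nu\sigma_t^2$ and revealing the last state coordinate $\zeta_t$ can only help the estimator.

Let $y_t$ denote the first $n-1$ coordinates of the measurement. The law of $y_{1:T}$ does not depend on $b$. Given $y_{1:T}$, the responses $\zeta_{t+1}+\zeta_t/2$ are independent Gaussians with means and variances

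$$\frac{b^\top y_t}{1+\nu},\qquad\frac{\nu\sigma_t^2}{16(1+\nu)}+\sigma_{t+1}^2 .$$

Since $y_t\sim\mathcal N(0,(1+\nu)\sigma_t^2I)$, the Kullback–Leibler divergence between two such parameters $b,b'$ is at most $8T\|b-b'\|^2/\nu$.

Because $n-1\ge2$, we can choose $b,b'$ on the sphere of radius $1/4$ at distance $\frac14\min\{1,\sqrt{\nu/T}\}$. Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two parameters, any estimator therefore errs by at least half their distance with probability at least $1/4$. ∎
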